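# How Many Jumps Does Volatility Need to Pass for a Diffusion?

Claude

*Autonomous unpublished manuscript*

**Abstract:** We observe the solution of
$$dX_t=\sigma(t)\,dW_t$$
at $n$ regularly spaced times of $[0,1]$. We ask whether $\sigma$ is a diffusion or a step function with at most $f_n$ jumps, of arbitrary dates and sizes. Suppose that $\sigma$ is independent of $W$. For a class of diffusions containing the usual positive one-factor models, the question can be answered with vanishing error if $f_n=o(n^{4/7})$. No test is asymptotically better than a coin if $f_n/n^{4/7}\to\infty$.

For log-normal fractional volatility, held constant between observations, we find the critical order for every Hurst index $H$. It has three phases, separated by $H=1/8$ and $H=1/2$. The tests come from a lower confidence bound for the number of jumps which is valid for every $n$.

Independence matters. If the step function may react to past returns, the critical order for the Hull–White diffusion falls to $n^{1/2}$, and $O(n^{1/2})$ jumps on average reproduce the law of the returns exactly.

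**Key-words:** Stochastic Volatility, Number of Regimes, Rough Volatility, Moment Matching.

**AMS Classifications:** 62M07, 62G10, 60G22.

## 1 Introduction

Two descriptions of financial volatility have long competed. In the first, which follows Hull and White [13], volatility moves continuously. Its later versions replace the driving Brownian motion by a smoother [7] or a rougher [11] fractional one. In the second, represented by Hamilton and Susmel [12], the market stays in a regime for some time and then switches.

Avesani and Bertrand [1] put the two descriptions side by side and asked whether volatility jumps or just diffuses. They pointed out that no rigorous method gave the number of regimes, and they proposed to locate jumps by comparing moving averages with two window sizes.

Much of the later work concerns a jump added to a continuous volatility. Bibinger, Jirak and Vetter [2] found the order of the smallest such jump that can be detected. Tests for the absence of a diffusion part require the process itself to be observed [15], and have been applied to volatility through an option index [19].

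Even under direct observation, jump processes cannot be separated from diffusions without a restriction, since many small jumps approximate a Brownian motion. See Reiß [18], and Carpentier, Duval and Mariucci [3] for sharp bounds in the Lévy case. The question of [1] is therefore a quantitative one: how many jumps must a step volatility have before the returns can no longer expose it?

Only one-sided statements about such a number are possible, in the sense of Donoho [9]. The closest results we know are the multiscale procedures of Davies, Höhenrieder and Krämer [8] and of Frick, Munk and Sieling [10]. They certify jumps through intervals on each of which a change is significant. A path of regularity $H$ moves by about $h^H$ in a time $h$, and the noise of a window of that length is $(nh)^{-1/2}$. This approach therefore stops near $n^{1/(2H+1)}$ intervals, that is $n^{1/2}$ for a diffusion. The same resolution governs the estimation of $H$ [5].

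We show that this is not the limit. We work with
$$dX_t=\sigma(t)\,dW_t,\qquad t\in[0,1],\tag{1}$$
observed without noise at the times $t_i=i/n$.

- If $\sigma$ is independent of $W$, the critical number of jumps for the diffusions of Section 2 is of order $n^{4/7}$, with no logarithmic factor. One can thus certify polynomially more changes than one can locate.
- Under the same independence, we obtain the critical order for sampled log-normal fractional volatility and all $H\in(0,1)$. It always exceeds $n^{1/(2H+1)}$ by a power of $n$. For $H\le1/8$, every step volatility with $o(n)$ jumps can be ruled out.
- If the step volatility may depend on past returns, the critical order for the Hull–White diffusion is $n^{1/2}$.

The exponent $4/7$ has a simple origin. In windows much shorter than $1/f_n$, a step function is usually constant. If it has the same mean square variation as a diffusion, it must then have a much larger fourth moment. For a diffusion, the squared signal-to-noise ratio of one window is $nh^2$. Pooling $1/h$ windows, we can check the fourth moment as long as $(nh^2)^2\ge h^{1/2}$, that is $h\ge n^{-4/7}$. For the converse we build step functions which match the first three moments exactly.

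Several tools are borrowed. Moment matching, and the bandwidths suited to the estimation of even norms, appear in Lepski, Nemirovski and Spokoiny [16]. Carpentier and Verzelen [4] use moment matching to test the sparsity of a Gaussian mean. Our basic step function is a process with exchangeable increments [14]. The representation of fractional Brownian motion by pulses is that of Cioczek-Georges and Mandelbrot [6].

Section 2 gives the model and the main theorem. Section 3 constructs the confidence bound, and Section 4 shows that its order cannot be improved. Section 5 treats dependence on past returns, and Section 6 discusses the scope of the results. The longer proofs are in the appendixes. Appendix A contains moment bounds and Appendix B three replacement lemmas. Appendix C proves Theorem 4.1 and Appendix D proves Theorem 5.1.

## 2 Description of the Model

Put
$$r_i=\sqrt n\,(X_{t_i}-X_{t_{i-1}}),\qquad v_i=\log\Big(n\int_{t_{i-1}}^{t_i}\sigma^2(s)\,ds\Big).$$
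Except for the step volatilities of Section 5, we assume:

**(A0)** $\sigma$ is positive and independent of $W$.

Then $r_i=e^{v_i/2}\xi_i$, where the $\xi_i$ are independent standard normal variables, independent of $v$. The number of changes of regime is
$$J(v)=\#\{i<n:\ v_{i+1}\ne v_i\}.$$
The jump hypothesis is:

**(A1)** $J(v)\le f$ almost surely.

We denote by $\mathcal J_n(f)$ the set of laws of $r$ under (A0) and (A1). Nothing is assumed about the dates or sizes of the jumps, which may depend on $n$. A step function $\sigma$ with $f$ jumps gives $J(v)\le2f$. Conversely, every $v$ comes from a step function with $J(v)$ jumps. The two ways of counting are therefore equivalent for our purposes.

The competing hypothesis is one of the following.

**(A2)** *Diffusion; we set $H=1/2$.* We have $\log\sigma^2(t)=F(Y_t)$. The law of the $\mathbb R^d$-valued process $Y$ is absolutely continuous with respect to that of $Y_0+B$, where $B$ is a Brownian motion independent of $Y_0$. The function $F$ is $C^2$ on an open set which almost surely contains the path, and $\int_0^1|\nabla F(Y_t)|^2dt>0$ almost surely.

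**(A3)** *Fractional volatility of index $H\in(0,1)$.* We have $\log\sigma^2(t)=\gamma Y_{t_{i-1}}$ on $[t_{i-1},t_i)$, with $\gamma>0$. The law of $Y$ is absolutely continuous with respect to that of $Y_0+B^H$, where $B^H$ is a fractional Brownian motion independent of $Y_0$.

In both cases the law of $Y$ does not depend on $n$. We call the dominating law the *reference law*, and we write $P_n$ for the law of $r$.

**Applications**

*Example 1.* Let $\log\sigma^2$ be a non-exploding one-dimensional diffusion with a continuous drift and a positive $C^1$ diffusion coefficient. The change of variable which makes this coefficient equal to 1, followed by Girsanov's theorem, gives (A2). This covers the Hull–White model and the Cox–Ingersoll–Ross variance under Feller's condition. A sum of independent variances of this type also satisfies (A2).

*Example 2.* A fractional Ornstein–Uhlenbeck process with an independent initial value satisfies the condition on $Y$ in (A3), by the fractional Girsanov theorem [17].

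The smallest possible sum of the two error probabilities is
$$R_n(f)=\inf_{E\subset\mathbb R^n}\Big\{P_n(E^c)+\sup_{Q\in\mathcal J_n(f)}Q(E)\Big\}.$$
Define
$$\nu(H)=\begin{cases}1,&0<H\le1/8,\\[1mm] \dfrac4{8H+3},&1/8\le H\le1/2,\\[3mm] \dfrac{20H+2}{(4H+1)(8H+3)},&1/2\le H<1.\end{cases}$$
In particular $\nu(1/2)=4/7$.

**THEOREM 2.1** *Assume (A0), and either (A2) or (A3).*

*i) If $f_n/n^{\nu(H)}\to0$, then $R_n(f_n)\to0$. The tests depend on the model only through $H$.*

*ii) If $f_n/n^{\nu(H)}\to\infty$, then $R_n(f_n)\to1$.*

**Proof:** For i), take $E=\{L_n>f_n\}$ in Theorem 3.1. This gives $\limsup R_n(f_n)\le\alpha$ for every $\alpha>0$. Part ii) follows from Theorem 4.1. ∎

In the sequel $|\cdot|$ is the Euclidean norm and $\|P-Q\|$ is the total variation distance. The constants $C$ do not depend on $n$. We write $U_n\asymp_Pu_n$ when $U_n/u_n$ and $u_n/U_n$ are both bounded in probability.

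## 3 Counting the Volatility Jumps

### 3.1 Description of the Estimator

Fix a window size $m\le n/2$. Cut $\{1,\dots,n\}$ into consecutive blocks of $m$ indices, discarding an incomplete last block, and put $M=\lfloor n/m\rfloor-1$. For a vector $x$ and $j\le M$, let $d_j(x)$ be the mean of $x$ on block $j+1$ minus its mean on block $j$. Set
$$Z_j=\frac{\sqrt m}{\pi}d_j(\log r^2),\qquad\theta_j=\frac{\sqrt m}{\pi}d_j(v),\qquad\zeta_j=\frac{\sqrt m}{\pi}d_j(\log\xi^2),$$
so that $Z_j=\theta_j+\zeta_j$. Let $S_p(m)=\sum_j|\theta_j|^p$.

As in [1], we compare two window sizes. Here the comparison rests on a deterministic inequality.

**Proposition 3.1** *If $m'$ divides $m$, then for every $v\in\mathbb R^n$,*
$$m'\,S_2(m)^3\le2m\,J(v)\,S_4(m)\,S_2(m').$$

**Proof:** Hölder's inequality gives $S_2(m)^3\le S_1(m)^2S_4(m)$.

The sequence of means on blocks of size $m$ is an average of $m/m'$ subsequences of the sequence of means on blocks of size $m'$. Its total variation is thus no larger, which reads $S_1(m)^2/m\le S_1(m')^2/m'$.

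Finally, $d_j(v)=0$ when $v$ is constant on the union of blocks $j$ and $j+1$. At most $2J(v)$ of the $d_j(v)$ are therefore nonzero, and $S_1(m')^2\le2J(v)S_2(m')$. ∎

The variable $\log\xi_1^2$ has variance $\pi^2/2$ and fourth cumulant $\pi^4$. Hence $\zeta_j$ is symmetric, with $E\zeta_j^2=1$ and $E\zeta_j^4=3+2/m$. It follows that
$$\hat S_2(m)=\sum_j(Z_j^2-1),\qquad\hat S_4(m)=\sum_j\Big(Z_j^4-6Z_j^2+3-\frac2m\Big)$$
are unbiased for $S_2(m)$ and $S_4(m)$, given $v$. For $\kappa\ge1$ and $p=2,4$, put
$$b_m=\kappa\sqrt M+\kappa^4,\qquad S_p^-=\tfrac23(\hat S_p-b_m)_+,\qquad S_p^+=2(|\hat S_p|+b_m).$$
Our lower bound for the number of jumps is
$$L(m,m')=\frac{m'}{2m}\,\frac{S_2^-(m)^3}{S_4^+(m)\,S_2^+(m')}.\tag{2}$$

### 3.2 Validity and Order of the Bound

Define two window lengths,
$$h_n=n^{-4/(8H+3)}\vee n^{-1},\qquad h_n'=\begin{cases}h_n,&H\le1/2,\\ n^{-2/(4H+1)},&H>1/2.\end{cases}$$
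Then $h_n'\le h_n$ and
$$h_n^{2H-2}\,(h_n')^{1-2H}=n^{\nu(H)}.\tag{3}$$

Let $C_0$ be the numerical constant of Lemma A.1, and fix $\alpha\in(0,1)$. We use (2) in two ways.

- $L_n$ is (2) with $\kappa^2=3C_0/\alpha$, where $m$ and $m'$ are the smallest powers of 2 not less than $nh_n$ and $nh_n'$. We set $L_n=0$ if $m>n/2$.
- $L_n^*$ is the maximum of (2) over all powers of 2 with $m'\le m\le n/2$, where $\kappa^2=2C_0\log_2n/\alpha$. It does not use $H$.

**THEOREM 3.1** *Assume (A0).*

*i) For every $n\ge2$ and every law of $v$, we have $P(L_n>J(v))\le\alpha$ and $P(L_n^*>J(v))\le\alpha$.*

*ii) Under (A2) or (A3), we have $n^{\nu(H)}/L_n=O_P(1)$ and $n^{\nu(H)}/L_n^*=O_P(\log n)$.*

**Proof:** i) By Lemma A.1, each statement $S_p^-(m)\le S_p(m)\le S_p^+(m)$ fails with probability at most $C_0/\kappa^2$. The bound $L_n$ uses three such statements, and $L_n^*$ uses at most $2\log_2n$. When they hold, Proposition 3.1 gives the result.

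ii) Take the window sizes that define $L_n$. Lemma A.2 gives
$$S_2(m)\asymp_Pnh_n^{2H},\qquad S_4(m)=O_P(n^2h_n^{4H+1}),\qquad S_2(m')=O_P\big(n(h_n')^{2H}\big).$$
By the choice of the lengths,
$$nh_n^{2H}\ge h_n^{-3/4},\qquad n^2h_n^{4H+1}\ge h_n^{-1/2},\qquad n(h_n')^{2H}\ge(h_n')^{-1/2}.$$
Lemma A.1 also gives $|\hat S_p-S_p|\le S_p/2+O_P(\sqrt M)$. The three estimates of Lemma A.2 therefore hold for $S_2^-(m)$, $S_4^+(m)$ and $S_2^+(m')$ as well. Inserting them in (2) and using (3) proves the claim for $L_n$.

For $L_n^*$, keep the same windows. Now $b_m=O(\sqrt{M\log n})$. This leaves the order of $S_2^-(m)$ unchanged, and multiplies each of the two bounds in the denominator by at most $C\sqrt{\log n}$. ∎

## 4 Imitation of a Continuous Volatility by Jumps

**THEOREM 4.1** *Assume (A0), and either (A2) or (A3). If $f_n/n^{\nu(H)}\to\infty$, there exist $Q_n\in\mathcal J_n(f_n)$ such that $\|P_n-Q_n\|\to0$.*

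**Proof:** See Appendix C. ∎

**Corollary 4.1** *Under the same assumptions, let $\tilde L_n$ be any statistic such that $P(\tilde L_n>J(v))\le\alpha$ for every deterministic $v$. Then $\limsup P_n(\tilde L_n>f_n)\le\alpha$.*

**Proof:** Conditioning on $v$ gives $Q_n(\tilde L_n>f_n)\le\alpha$. ∎

Thus $L_n$ has the largest order that a valid confidence bound can have.

The construction keeps the coarse motion of the volatility and changes the path only inside short cells. Inside a cell, a diffusion is close to a straight line plus a Brownian bridge. The next lemma replaces this by a few steps.

**Lemma 4.1** *For every $D\in\mathbb R$ there is a random step function $\Gamma_D$ on $[0,1]$, with at most $9D^2+11$ jumps, with the following property. The process $\Gamma_D(u)-Du$ has the same joint moments of orders 1, 2 and 3 as a standard Brownian bridge, and its eighth moment is bounded uniformly in $D$ and $u$.*

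**Proof:** Let $q=\lfloor D^2\rfloor+1$. Form a list $(a_k)$ made of $8q$ copies of $D/(6q)$, of $q$ copies of $-D/(3q)$, and of the two numbers $\pm\{(1-D^2/(3q))/2\}^{1/2}$. Then
$$\sum a_k=D,\qquad\sum a_k^2=1,\qquad\sum a_k^3=0.$$
With independent uniform variables $U_k$ on $[0,1]$, set $\Gamma_D(u)=\sum a_k1_{\{U_k\le u\}}$. Then
$$\Gamma_D(u)-Du=\sum_ka_k\big(1_{\{U_k\le u\}}-u\big)$$
is a sum of independent centred processes. Its covariance is $u\wedge u'-uu'$. Its third moments carry the factor $\sum a_k^3=0$. Hoeffding's inequality bounds the eighth moment. ∎

## 5 Jumps That React to Past Returns

Let $\mathcal J_n^{\rm ad}(f)$ be the set of laws of $r$ when $\sigma$ is a positive right-continuous step process with at most $f$ jumps, adapted to a filtration for which $W$ is a Brownian motion. Define $R_n^{\rm ad}(f)$ like $R_n(f)$, with this larger set. The law $P_n$ is unchanged.

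**THEOREM 5.1** *i) If $P_n$ comes from a model satisfying (A0) and (A2), and $f_n=o(\sqrt n)$, then $R_n^{\rm ad}(f_n)\to0$.*

*ii) Let $P_n$ come from the Hull–White model $\log\sigma^2(t)=V_0+\gamma_0t+\gamma B_t$, where $V_0$, $\gamma_0$ and $\gamma>0$ are constants and $B$ is independent of $W$. For each $n$ there is an adapted step volatility, with at most $C\sqrt n$ jumps on average, whose returns have exactly the law $P_n$. Moreover $R_n^{\rm ad}(f_n)\to1$ if $f_n/\sqrt n\to\infty$.*

**Proof:** See Appendix D. ∎

## 6 What Can the Returns Tell Us?

For the Hull–White diffusion there are three ranges.

| Number of jumps | Can the jump model be told from the diffusion? |
|---|---|
| $f_n\ll n^{1/2}$ | Yes, even if its jumps react to past returns |
| $n^{1/2}\ll f_n\ll n^{4/7}$ | Yes if it is independent of $W$, but not in general |
| $f_n\gg n^{4/7}$ | Not in general, even if it is independent of $W$ |

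The value $H\approx0.1$ reported in [11] lies in the phase $H\le1/8$. There, under (A0) and (A3), a regime model can fit the returns only if it switches at a positive fraction of the observation times.

These results concern orders of magnitude. The constants in (2) have not been optimized, and we do not compute the risk when $f_n$ is a fixed multiple of the critical order. We do not treat price jumps, microstructure noise, or a continuous volatility correlated with $W$.

## A APPENDIX (Moments of the Window Statistics)

**Lemma A.1** *Assume (A0). There is a numerical constant $C_0\ge1$ such that, for $p=2,4$ and $\kappa\ge1$,*
$$P\big(|\hat S_p-S_p|>S_p/2+b_m\big)\le C_0/\kappa^2.$$
*Outside this event, $S_p^-\le S_p\le S_p^+$.*

**Proof:** Condition on $v$. The $j$-th term of $\hat S_p-S_p$ is centred. It is a polynomial of degree $p-1$ in $\theta_j$, whose coefficients are polynomials of degree at most 4 in $\zeta_j$. Since $E\zeta_j^8$ is bounded uniformly in $m$, its variance is at most $C(1+\theta_j^{2p-2})$.

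The terms are 1-dependent, and $\sum\theta_j^6\le S_4^{3/2}$. Hence
$$\operatorname{Var}\hat S_2\le C_0(M+S_2),\qquad\operatorname{Var}\hat S_4\le C_0(M+S_4^{3/2}).$$
We conclude by Chebyshev's inequality, since $\kappa x^{1/2}$ and $\kappa x^{3/4}$ are both at most $x/2+\kappa^4$. ∎

We shall also use the following consequence of Jensen's inequality and Hoeffding's lemma. With $V=\log\sigma^2$,
$$0\le v_i-n\int_{t_{i-1}}^{t_i}V_s\,ds\le\tfrac18\big(\operatorname{osc}_{[t_{i-1},t_i]}V\big)^2.\tag{4}$$

**Lemma A.2** *Assume (A2) or (A3), and let $h=m/n\to0$. Then $S_2(m)\asymp_Pnh^{2H}$ and $S_4(m)=O_P(n^2h^{4H+1})$.*

**Proof:** Write $d_j=d_j(v)$. We must show that $\sum d_j^2\asymp_Ph^{2H-1}$ and $\sum d_j^4=O_P(h^{4H-1})$. Convergence and boundedness in probability pass from the reference law to the true one.

Under the reference law of (A3), $(d_j)$ is a centred stationary Gaussian sequence with variance $c_mh^{2H}$. The numbers $c_m$ are positive and have a positive limit. Moreover
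$$|\operatorname{Cov}(d_j,d_k)|\le Ch^{2H}(1+|j-k|)^{2H-2}.$$
So $\operatorname{Var}\sum d_j^2=2\sum_{j,k}\operatorname{Cov}(d_j,d_k)^2=o(M^2h^{4H})$, and $Ed_j^4\le Ch^{4H}$. Both claims follow.

Under (A2), the path stays in a fixed compact subset of the domain of $F$ with probability arbitrarily close to 1. We may thus modify $F$ so that its first two derivatives are bounded on $\mathbb R^d$. Under the reference law, Taylor's formula and (4) give
$$d_j=\nabla F(Y_{(j-1)h})\cdot\frac1h\int_{(j-1)h}^{jh}(Y_{s+h}-Y_s)\,ds+O_{L^4}(h).$$
The averaged increment is $N(0,\frac23hI)$ and is independent of the past at time $(j-1)h$. Hence $Ed_j^4\le Ch^2$.

The squares of the leading terms, minus their conditional means, are martingale differences along even $j$ and along odd $j$. Their total variance is $O(h)$. Therefore $\sum d_j^2\to\frac23\int_0^1|\nabla F(Y_t)|^2dt$ in probability, and (A2) makes this limit positive. ∎

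## B APPENDIX (Three Replacement Lemmas)

For $x\in\mathbb R^n$, let $\mathsf P_x$ be the law of $(e^{x_i/2}\xi_i)_{i\le n}$. For random vectors $v,v'$ and a $\sigma$-field $\mathcal G$, all independent of $\xi$, the *cost* of replacing $v$ by $v'$ is
$$\Delta_{\mathcal G}(v,v')=E\,\big\|E[\mathsf P_v\mid\mathcal G]-E[\mathsf P_{v'}\mid\mathcal G]\big\|.$$
It satisfies the triangle inequality and increases with $\mathcal G$.

Write $\mathrm{Hel}^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. This quantity dominates $\|P-Q\|^2$ and is subadditive over products. For $N(0,1)$ and $N(0,e^x)$ it equals $2-2\cosh(x/2)^{-1/2}\le x^2/8$. Hence
$$\Delta_{\mathcal G}(v,v')\le E|v-v'|.\tag{5}$$

**Lemma B.1** *Let $p\in\{1,3\}$, let $g$ be a $\mathcal G$-measurable vector, and partition the indices into cells $I$. Suppose that, given $\mathcal G$, the restrictions $w_I$ are independent, the restrictions $w'_I$ are independent, and $w_I$ and $w_I'$ have the same joint moments up to order $p$. Then*
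$$\Delta_{\mathcal G}(g+w,g+w')^2\le C\sum_IE\big(|w_I|^{2p+2}+|w_I'|^{2p+2}\big),$$
*where $C$ is a numerical constant.*

**Proof:** Condition on $\mathcal G$ and divide the $i$-th return by $e^{g_i/2}$. By subadditivity and Jensen's inequality, it suffices to prove, for one cell,
$$\mathrm{Hel}^2(E\mathsf P_w,E\mathsf P_{w'})\le CE\big(|w|^{2p+2}+|w'|^{2p+2}\big).\tag{6}$$

The density of $\mathsf P_x$ with respect to $\mathsf P_0$ is
$$\mathsf L_x(r)=\prod_i\exp\{-x_i/2-r_i^2(e^{-x_i}-1)/2\},$$
which is an entire function of $x$. For complex $x$ with $|x|\le1/10$ and for $q\in\{-2,4\}$,
$$\int|\mathsf L_x|^q\,d\mathsf P_0=\prod_ie^{-q\operatorname{Re}x_i/2}\big(1+q\operatorname{Re}(e^{-x_i}-1)\big)^{-1/2}\le e^{C|x|^2},\tag{7}$$
because the linear terms in the logarithm cancel. Below, $\|\cdot\|_q$ is the norm of $L^q(\mathsf P_0)$.

Apply Cauchy's formula to $z\mapsto\mathsf L_{zx/|x|}$ on the circle $|z|=1/10$. By (7), the term of degree $k$ in the Taylor series of $\mathsf L_x$ has $L^4$ norm at most $C(10|x|)^k$. Let $T_x$ be the Taylor polynomial of degree $p$. For all real $x$,
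$$\big\|\mathsf L_x1_{\{|x|\le1/20\}}-T_x\big\|_4\le C|x|^{p+1}.$$
Indeed, for $|x|\le1/20$ we sum the tail of the series. For $|x|>1/20$ we bound the terms of $T_x$.

Put $\ell=E[\mathsf L_w1_{\{|w|\le1/20\}}]$, and define $\ell'$ in the same way from $w'$. The moment assumption gives $ET_w=ET_{w'}$. Hence
$$\|\ell-\ell'\|_4\le CE\big(|w|^{p+1}+|w'|^{p+1}\big).$$
We may assume $P(|w|\le1/20)\ge1/2$, since otherwise (6) is trivial. Jensen's inequality and (7) with $q=-2$ then give $\|1/\ell\|_2\le C$. Therefore
$$\int(\sqrt\ell-\sqrt{\ell'})^2d\mathsf P_0\le\int\frac{(\ell-\ell')^2}{\ell}\,d\mathsf P_0\le C\|\ell-\ell'\|_4^2.$$
Finally,
$$\int\big(\sqrt{E\mathsf L_w}-\sqrt\ell\big)^2d\mathsf P_0\le P(|w|>1/20)\le CE|w|^{2p+2},$$
and the same holds for $w'$. The triangle inequality gives (6). ∎

From now on we work with log-variance paths. A path is turned into a vector by evaluation at the times $t_{i-1}$ or, in the case (A2) only, by averaging over $[t_{i-1},t_i]$. Both operations are linear, and a step function with $k$ jumps gives a vector with $J\le2k$.

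Let $h\le1$, with $nh$ an integer. By Minkowski's inequality, the vector $w_I$ obtained from a path $w$ on a cell $[jh,(j+1)h)$ satisfies
$$E|w_I|^8\le(nh)^4\sup_tEw(t)^8.\tag{8}$$
Let $\beta^h$ denote the process equal to $\beta_j(t/h-j)$ on the $j$-th cell, where the $\beta_j$ are independent standard Brownian bridges.

**Lemma B.2** *Consider the path $g_0+g+s\beta^h$. Here $s>0$ is a constant, $(g_0,g)$ is $\mathcal G$-measurable, $\beta^h$ is independent of $\mathcal G$, and $g$ is $C^1$ on each closed cell. At a cost at most $C(nhs^2)^2h^{-1/2}$, we can replace $g+s\beta^h$ by a step function. Its expected number of jumps in a cell $I$ is at most $C(1+h^2s^{-2}E\sup_Ig'^2)$.*

**Proof:** Split the bridge into two independent halves. Rescale a cell to $[0,1]$ and divide the path by $s/\sqrt2$. We must then replace $g+\beta^1+\beta^2$, with two standard bridges.

Put $a=1/\{3(1+\sup|g'|)\}$. Given $\mathcal G$, let $\Lambda$ be a compound Poisson process with the following intensities at time $u$:
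$$\frac1{4a^2}\pm\frac{2g'(u)}{3a}\ \text{ for the jumps }\pm a,\qquad\frac1{16a^2}\mp\frac{g'(u)}{12a}\ \text{ for the jumps }\pm2a.$$
They are nonnegative and their sum is $5/(8a^2)$. The first three moments of this jump measure are $g'(u)$, $1$ and $0$.

Thus $\bar\Lambda(u)=\Lambda(u)-g(u)+g(0)$ has the same joint moments up to order 3 as a Brownian motion. Its jumps are smaller than 1, so all its cumulants are bounded by 1 in absolute value.

Conditionally on $\mathcal G$ and $\beta^2$, replace $\beta^1(u)$ by $\bar\Lambda(u)-u\bar\Lambda(1)$. The path becomes
$$g(0)+\Lambda(u)-u\bar\Lambda(1)+\beta^2(u).$$
Then, conditionally on $\mathcal G$ and $\Lambda$, replace the last two terms by $\Gamma_{-\bar\Lambda(1)}(u)$ from Lemma 4.1.

We do this independently in all cells. Lemma B.1 with $p=3$ and (8) bound both costs. Since $E\bar\Lambda(1)^2=1$, the expected number of jumps in the cell is at most $E[5/(8a^2)]+C$. ∎

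A *pulse process of range $\ell$* is a centred Gaussian process $N$ with covariance $\int\psi(s)\psi(t)\,\Pi(d\psi)$. Here $\Pi$ is a measure on functions $\psi$, called pulses, each of which vanishes outside an interval of length $\ell$. Writing $\Pi$ as a sum of measures writes $N$ as a sum of independent pulse processes.

**Lemma B.3** *Consider the path $g_0+N-N(0)$, evaluated at the sampling times. Here $g_0$ is $\mathcal G$-measurable, and $N$ is a pulse process of range $\ell\in[1/n,1]$, independent of $\mathcal G$. Put $\vartheta^2=n\ell\sup_t\operatorname{Var}N(t)$.*

*i) We can replace $N-N(0)$ by the constant $-N(0)$ at a cost at most $C(\vartheta+\vartheta^2\ell^{-1/2})$.*

*ii) Suppose that each pulse is a step function with at most $k$ jumps. Then we can replace $N-N(0)$ by a step function with at most $Ck/\ell$ jumps, at a cost at most $C(\vartheta+\vartheta^4\ell^{-1/2})$.*

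**Proof:** Every interval of length $\ell$ lies in a cell of one of the two grids $4\ell\mathbb Z$ and $4\ell\mathbb Z+2\ell$. Write $N=N^0+N^1+N^2$. The term $N^0$ collects the pulses with $\psi(0)\ne0$. Each remaining pulse is assigned to $N^1$ or $N^2$, according to a grid having a cell that contains it.

Then $N(0)=N^0(0)$, and $N^0$ vanishes after time $\ell$. By (5), deleting $N^0$ while keeping the constant $-N(0)$ costs at most $C\vartheta$.

The restrictions $w_I$ of $N^1$ to the cells of its grid are independent Gaussian vectors, with $E|w_I|^2\le C\vartheta^2$. The same is true of $N^2$. We treat the two processes in turn, conditioning each time on the rest of the path.

For i), apply Lemma B.1 with $p=1$ and $w'=0$.

For ii), let $\Pi_I$ be the measure of the pulses assigned to the cell $I$, viewed as vectors, and let $\tau_I=\int|\psi|^2d\Pi_I=E|w_I|^2$. If $\tau_I=0$ there is nothing to do. Otherwise draw a single pulse from the probability $|\psi|^2\Pi_I(d\psi)/\tau_I$. With an independent fair sign, set
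$$w_I'=\pm\sqrt{\tau_I}\,\psi/|\psi|.$$
This vector is symmetric and has the covariance of $w_I$. It also satisfies $|w_I'|^2=\tau_I\le C\vartheta^2$. Lemma B.1 with $p=3$ gives the cost. ∎

## C APPENDIX (Proof of Theorem 4.1)

### C.1 Reduction to the Reference Law

If $H\le1/8$, then $f_n\ge n$ for large $n$, and we take $Q_n=P_n$. Let $H>1/8$.

Under (A2) we may assume that $F$ has bounded first and second derivatives. As in Lemma A.2, this changes $P_n$ by an arbitrarily small amount in total variation, uniformly in $n$.

Choose $\varepsilon_n\to0$ so slowly that $n^{\nu(H)}/\varepsilon_n=o(f_n)$ and $n\varepsilon_nh_n\to\infty$. Take $h\sim\varepsilon_nh_n$ with $nh$ an integer, and $h'=\varepsilon_nh_n'$. Then
$$n^4h^{8H+3}\to0,\qquad nh^{2H+1}\to0,\qquad h^{2H-2}(h')^{1-2H}=o(f_n).\tag{9}$$
For $H\le1/2$ the last relation says that $1/h=o(f_n)$. For $H>1/2$ we also have $n(h')^{2H+1/2}\to0$, $nh'\to\infty$ and $h'/h\to0$.

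Under the reference law, extended beyond time 1, we shall construct $\sigma$-fields $\mathcal G_n$ and vectors $v'$ such that:

(a) $\Delta_{\mathcal G_n}(v,v')\to0$;

(b) $EJ(v')=o(f_n)$;

(c) for each $t$, $Y_t$ differs from a $\mathcal G_n$-measurable variable by $o_P(1)$.

This is enough. Let $\rho(Y)$ be the density of the true law of $Y$, and put $\rho_n=E[\rho(Y)\mid\mathcal G_n]$. Bounded uniformly continuous functions of finitely many coordinates are dense in $L^1$. So (c) implies $E|\rho_n-\rho(Y)|\to0$.

The $\rho_n$ are uniformly integrable. Hence (a) gives
$$\|P_n-E[\rho_n\mathsf P_{v'}]\|\to0,$$
and (b) gives $E[\rho_n1_{\{J(v')>f_n\}}]\to0$. After setting $v'=0$ on $\{J(v')>f_n\}$, the law $Q_n=E[\rho_n\mathsf P_{v'}]$ belongs to $\mathcal J_n(f_n)$ and has the required property.

### C.2 The Case $H=1/2$

Under (A3), put $F(y)=\gamma y$. Let $\mathcal G_n=\sigma(Y_{jh},j\ge0)$, which satisfies (c).

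On the $j$-th cell, replace $F(Y_t)$ by $F(Y_{jh})+\nabla F(Y_{jh})\cdot(Y_t-Y_{jh})$. By Taylor's formula, (4) and (5), passing from $v$ to the vector of this path costs $O(\sqrt n\,h)$. This tends to 0 because $h=o(n^{-4/7})$.

With $u=t/h-j$, the new path is
$$F(Y_{jh})+|\nabla F(Y_{jh})|\sqrt h\,\{D_ju+\beta_j(u)\}.$$
The $D_j$ are standard normal and $\mathcal G_n$-measurable. Given $\mathcal G_n$, the $\beta_j$ are independent standard bridges.

Replace each brace by an independent $\Gamma_{D_j}(u)$. By Lemma B.1 and (8), the squared cost is at most $Ch^{-1}(nh^2)^4=Cn^4h^7$, which tends to 0. The expected number of jumps is $O(1/h)$. This proves (a) and (b).

### C.3 The Case $1/8<H<1/2$

We decompose $B^H$ into a smooth process, short rectangular pulses and bridges. Put $c_H=H(1-2H)$, so that for $t\ge0$
$$t^{2H}=2\int_0^\infty(t\wedge\ell)\,c_H\ell^{2H-2}d\ell.\tag{10}$$

Choose a smooth even function $k_0$ with $0\le k_0(t)\le c_H|t|^{2H-2}$. We require that $k_0$ vanish on $[-1,1]$ and equal the upper bound for $|t|\ge2$. Let $A=\int k_0$ and $\eta(t)=\frac32(1-|t|)_+^2$.

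The Fourier transform $\hat\eta(\omega)=6(\omega-\sin\omega)/\omega^3$ is at least $(1+C\omega^2)^{-1}$. On the other hand, $\hat k_0(\omega)\le A(1+c\omega^2)^{-1}$ for some $c>0$. Indeed $A-\hat k_0(\omega)=\int(1-\cos\omega t)k_0(t)\,dt$ is bounded below by a multiple of $\omega^2$ on compact sets, and $\hat k_0(\omega)=O(\omega^{-2})$ because $k_0''$ is integrable.

For a small fixed $\delta\in(0,1)$, the function
$$K(t)=A\delta^{-1}\eta(t/\delta)-k_0(t)$$
is therefore positive definite. It is Lipschitz and has integral 0.

Let $G(0)=0$, and let $G'$ be a centred stationary Gaussian process with covariance $K$. It has continuous paths and $E\sup_{[0,1]}G'^2<\infty$. Since $\int_0^\infty K=0$,
$$\operatorname{Var}G(t)=2\int_0^t(t-\ell)K(\ell)\,d\ell=-2\int_0^\infty(t\wedge\ell)K(\ell)\,d\ell.\tag{11}$$

Set $\mu(\ell)=c_H\ell^{2H-2}+K(\ell)$. This function is nonnegative, vanishes for $\ell\ge2$, and is at least $c_H$ on $(0,1]$. Let $N$ be an independent pulse process with pulses $1_{[a,a+\ell)}$ and intensity $\mu(\ell)\,da\,d\ell$. It has constant finite variance, and
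$$\operatorname{Var}(N(t)-N(0))=2\int(t\wedge\ell)\mu(\ell)\,d\ell.$$
By (10), (11) and the stationarity of increments, $G+N-N(0)$ has the law of $B^H$.

The pulses $1_{[a,b)}$ with $0\le a<b\le1$ and intensity $c_H\,da\,db$ have covariance $c_Hs(1-t)$ for $0\le s\le t\le1$. This is $c_H$ times the covariance of a Brownian bridge. Since $\mu\ge c_H$ on $(0,1]$, we can remove such a component from $N$ in every unit cell. Call the remainder $\tilde N$. By self-similarity we may write
$$Y_t=Y_0+h^H\{G(t/h)+\tilde N(t/h)-\tilde N(0)\}+\sqrt{c_H}\,h^H\beta^h(t),$$
with $Y_0$, $G$, $\tilde N$ and $\beta^h$ independent.

The field $\mathcal G_n=\sigma(Y_0,G)$ satisfies (c). Apply Lemma B.3 ii) to the pulses, with range $2h$ and $\vartheta^2\le Cnh^{2H+1}$. Then apply Lemma B.2 to the smooth term and the bridges, with $s=\gamma\sqrt{c_H}h^H$. Each time we condition on the other summands.

The total cost is at most $C\{(nh^{2H+1})^{1/2}+(n^4h^{8H+3})^{1/2}\}$, and the expected number of jumps is $O(1/h)$. By (9), both (a) and (b) hold.

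### C.4 The Case $H>1/2$

Here we use triangular pulses and turn them into staircases. The steps add variance at small scales, and we must deduct it exactly from the smaller pulses.

**First Step: triangular pulses.** Let $\phi(x)=\{\sin(x/2)/(x/2)\}^2$ and $\chi(x)=\phi(x)-\phi(2x)=\phi(x)\sin^2(x/2)$. Telescoping gives
$$1-\phi(x)=\sum_{j\ge1}\chi(2^{-j}x).\tag{12}$$
For a function $w\ge0$, let $T[w]$ be the centred Gaussian process with stationary increments, zero at the origin, such that
$$\operatorname{Var}T[w](t)=\frac1{2\pi}\int\frac{|e^{i\omega t}-1|^2}{\omega^2}\Big(\int_0^\infty\chi(\ell\omega)w(\ell)\frac{d\ell}\ell\Big)d\omega.$$
Adding two functions $w$ adds independent processes. By scaling, $T[1]$ is a multiple of a Brownian motion. With $w_0(\ell)=\ell^{2H-1}$, the process $T[w_0]$ is a multiple of $B^H$. Up to a constant, which we absorb in $\gamma$, we may thus write
$$Y_t=Y_0+h^HT[w_0](t/h).$$

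Let $\psi$ be the symmetric triangle of height $1/2$ on $[a,a+2\ell]$. The Fourier transform of $d\psi$ has squared modulus $\chi(\ell\omega)$. By Plancherel's formula, if $w$ vanishes beyond $\ell_0$, then $T[w]=N-N(0)$, where $N$ is formed by these pulses with intensity $w(\ell)\,da\,d\ell/\ell$. This pulse process has range $2\ell_0$ and variance $\frac16\int w(\ell)\,d\ell$.

**Second Step: staircases.** Put
$$\tau=h'/h,\qquad q=\tau^{2H-1}/4,\qquad k=\Big\lceil\frac1{q(1-2^{1-2H})}\Big\rceil.$$
Replace the triangle by
$$\psi(t)=\frac1{2k}\sum_{j=1}^k\big(1_{\{t\ge U_j\}}-1_{\{t\ge U_j'\}}\big),$$
where the $U_j$ and $U_j'$ are independent and uniform on $[a,a+\ell]$ and $[a+\ell,a+2\ell]$ respectively. The mean squared modulus of the transform of $d\psi$ is
$$\chi(\ell\omega)+\frac{1-\phi(\ell\omega)}{2k}.$$
Let $N$ be the pulse process formed by these staircases, with intensity $p(\ell)\,da\,d\ell/\ell$ times the law of the $U_j$ and $U_j'$. By (12), $N-N(0)$ has the law of $T[p+\bar p]$, where
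$$\bar p(\ell)=\frac1{2k}\sum_{j\ge1}p(2^j\ell).$$

Define $p=0$ outside $(\tau,1]$, and $p=w_0-q-\bar p$ on $(\tau,1]$. This is a recursion, descending one octave at a time. By induction $0\le p\le w_0$ and $0\le\bar p\le q$. Indeed, the bound on $p$ in the higher octaves gives $\bar p\le\{2k(1-2^{1-2H})\}^{-1}\le q$, while $w_0\ge4q$ on $(\tau,1]$. In particular $N$ has range 2 and bounded variance.

The function
$$w_1=q+(p+\bar p)+(w_0-q)1_{\{\ell>1\}}$$
equals $w_0$ on $(\tau,\infty)$ and is at most $2q$ on $(0,\tau]$.

**Third Step: the replacements.** Let $G=T[(w_0-q)1_{\{\ell>1\}}]$. It is an independent summand of both $T[w_0]$ and $T[w_1]$. Take $\mathcal G_n=\sigma(Y_0,G)$.

The other summand of $T[w_0]$ corresponds to a function $w\le1$. Its contribution to $\operatorname{Var}Y_t$ is thus $O(h^{2H-1})$, which gives (c).

The derivative $G'$ is stationary, with spectral density at most $C\min(|\omega|^{1-2H},\omega^{-2})$. Hence it has continuous paths, and $E\sup_{[0,1]}G'^2\le C$ uniformly in $n$.

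We first pass from $w_0$ to $w_1$. Lemma B.3 i) replaces the part $\ell\le\tau$ of either process by a centred Gaussian constant. In the original units the range is $2h'$ and $\vartheta^2\le Cn(h')^{2H+1}$. So the cost tends to 0, because $n(h')^{2H+1/2}\to0$. Moreover
$$\int_0^\tau w_1\le\frac{\tau^{2H}}2\le\int_0^\tau w_0.$$
The two constants therefore have the same law once we add an independent centred Gaussian constant to $T[w_1]$. Thus $T[w_0]$ can be replaced, at a vanishing cost, by $T[w_1]$ plus this constant.

Next decompose $T[w_1]=\{N-N(0)\}+G+T[q]$. Lemma B.3 ii) replaces the first term by a step function with $O(k/h)$ jumps. The Brownian motion $T[q]$ is the sum of its linear interpolation between the integers and of independent bridges. Add this interpolation to $G$ and apply Lemma B.2, with $s^2$ a constant multiple of $qh^{2H}$. This gives a step function with $O(1/(qh))$ jumps on average.

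The costs of these two replacements tend to 0 by (9). Finally $k\le C/q$, and
$$\frac1{qh}=4h^{2H-2}(h')^{1-2H}=o(f_n).$$
This proves (a) and (b), and completes the proof of Theorem 4.1. ∎

## D APPENDIX (Proof of Theorem 5.1)

### D.1 The Test

Take $m=\lceil\sqrt n\rceil$, and define $\lambda>0$ by $\lambda^4=f_n/M+M^{-1/2}$. Then $\lambda\to0$ and $c_\lambda=E\cos(\lambda\zeta_1)\to1$. Put
$$T=c_\lambda-\frac1M\sum_j\cos(\lambda Z_j).$$

For an adapted step volatility, define the $\zeta_j$ from $\xi_i=\sqrt n(W_{t_i}-W_{t_{i-1}})$. They have their usual joint law, and $Z_j=\zeta_j$ for all but at most $2f_n$ indices. Hence
$$E|T|\le4f_n/M+\sqrt{3/M}\le4\lambda^4,$$
uniformly over $\mathcal J_n^{\rm ad}(f_n)$.

Under $P_n$, the symmetry of $\zeta_j$ gives
$$E[T\mid v]=\frac{c_\lambda}M\sum_j(1-\cos\lambda\theta_j)\ge\frac{c_\lambda}M\Big(\frac{\lambda^2}2S_2-\frac{\lambda^4}{24}S_4\Big),$$
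and $\operatorname{Var}(T\mid v)\le3/M\le3\lambda^8$. By Lemma A.2, $S_2\asymp_PM$ and $S_4=O_P(M)$. Both error probabilities of the test $\{T>\lambda^3\}$ therefore tend to 0. This proves i).

### D.2 The Exact Imitation

**First Step: construction.** In the Hull–White model, let $\pi_i$ and $\pi_i^+$ be the conditional laws of $v_i$ and $v_{i+1}$ given $r_1,\dots,r_i$.

Draw $v_1'$ from the law of $v_1$. Use the log-variance $v_i'$ on $[t_{i-1},t_i)$, which produces the return $r_i'=e^{v_i'/2}\xi_i$. Then draw $v_{i+1}'$ given $v_i'$ from the maximal coupling of $\pi_i$ and $\pi_i^+$, both evaluated at $r_1',\dots,r_i'$. These draws use auxiliary independent randomness, so the volatility is adapted.

Suppose that $(r'_{\le i},v_i')$ has the law of $(r_{\le i},v_i)$. Then $(r'_{\le i},v_{i+1}')$ has the law of $(r_{\le i},v_{i+1})$, and the hypothesis follows at rank $i+1$. By induction $r'$ has the law $P_n$. Moreover
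$$P(v_{i+1}'\ne v_i')=\delta_i:=\big\|\mathrm{Law}(r_{\le i},v_i)-\mathrm{Law}(r_{\le i},v_{i+1})\big\|.$$
We show that $\delta_i\le C/\sqrt n$ for $i>k:=\lceil\sqrt n\rceil$.

**Second Step: a smooth family of laws.** Write $V=\log\sigma^2$. Let $\mu_{a,b}$ be the law of $(r_{<i},\,V_{t_{i-1}}+a,\,e^{b/2}\xi_i)$.

Let $g$ vanish up to time $t_{i-1-k}$ and then increase linearly to 1 at time $t_{i-1}$. Then $\mu_{a,b}$ is the image, under a fixed map, of the law $\tilde\mu_{a,b}$ of
$$\big(r_{<i},\ (V+ag)|_{[0,t_{i-1}]},\ e^{b/2}\xi_i\big).$$
At a point $(r,x,z)$, the log-density $\ell(a,b)$ of $\tilde\mu_{a,b}$ with respect to $\tilde\mu_{0,0}$ is, up to a term free of $(a,b)$, the sum of:

- the Cameron–Martin term, which is quadratic in $a$ with second derivative $-n/(k\gamma^2)$;
- $k$ terms $-\frac12\{u_j(a)+r_j^2e^{-u_j(a)}\}$, where $u_j(a)=\log\big(n\int_{t_{j-1}}^{t_j}e^{x-ag}\big)$;
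- the term $-\frac12(b+z^2e^{-b})$.

Since $0\le g\le1$, we have $|u_j'|\le1$ and $|u_j''|\le1$. Under $\tilde\mu_{a,b}$, the variables $r_j^2e^{-u_j(a)}$ and $z^2e^{-b}$ are independent $\chi_1^2$ variables, independent of the path. The derivative of the Cameron–Martin term is $N(0,n/(k\gamma^2))$. Hence, uniformly in $(a,b)$,
$$\int\big(|\nabla\ell|^2+|\nabla^2\ell|\big)\,d\tilde\mu_{a,b}\le C(k+n/k)\le C\sqrt n.$$
Taylor's formula for $e^\ell$, with integral remainder, now gives signed measures $\dot\mu_1,\dot\mu_2$ of norm at most $Cn^{1/4}$ such that
$$\|\mu_{a,b}-\mu_{0,0}-a\dot\mu_1-b\dot\mu_2\|\le C\sqrt n\,(a^2+b^2).\tag{13}$$

**Third Step: conclusion.** Put $A=v_i-V_{t_{i-1}}$ and $A'=v_{i+1}-V_{t_{i-1}}$. This pair is independent of $(r_{<i},V_{t_{i-1}},\xi_i)$. By (4), the means and second moments of $A$ and $A'$ are $O(1/n)$.

The bijection $(r_{\le i},y)\mapsto(r_{<i},y,r_ie^{-y/2})$ sends the two laws defining $\delta_i$ to $E\mu_{A,0}$ and $E\mu_{A',A-A'}$. By (13), each of these is within $C(n^{-3/4}+n^{-1/2})$ of $\mu_{0,0}$. Therefore $\delta_i\le C/\sqrt n$, and
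$$EJ(v')\le k+C\sqrt n\le C\sqrt n.$$

Finally, freeze this volatility after $\lfloor f_n\rfloor$ jumps. The resulting law belongs to $\mathcal J_n^{\rm ad}(f_n)$. By Markov's inequality it is within $C\sqrt n/f_n$ of $P_n$. This proves ii). ∎
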